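# Location–Scale Rigidity of Spatial Quantile Regression under Gaussian Noise and Linear Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which conditional laws can satisfy the spatial quantile function-on-scalar regression model exactly when the image is noisy or linearly transformed. Suppose that the response at a location has an independent Gaussian component, of any positive variance, and that the covariates range over a connected set. We prove that if the model holds on an interval of quantile levels, then it is a location–scale model. More generally, a finite-dimensional function space contains the quantile functions of at most countably many location–scale types of laws with entire densities. The proof associates a complete minimal surface with the quantile functions. For densities holomorphic in a strip, we bound the curvature of the conditional Q–Q plot explicitly. Laplace, logistic and Cauchy noise do not force the location–scale form. Finally, over a convex covariate set, the model holds for all linear functionals of an image only if the covariates shift the image and rescale it by one scalar. We prove this for finite-variance images with nonsingular Gaussian noise, and for noise-free images with finite means under the Student-t Matérn copula model.

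## 1 Introduction

Quantile regression for spatial and functional responses has developed along several lines. Reich et al. (2011) and Chen and Tokdar (2021) model all quantile levels of a spatial response jointly. Liu et al. (2020) fit pointwise quantile regressions to densely sampled curves. Zhang et al. (2020) combine a linear quantile model at each location with a copula across locations. Their spatial quantile regression (SQR) model is specified at every quantile level, so it determines the conditional law of the image and can be used to simulate new images.

The attraction of the linear quantile model of Koenker and Bassett (1978) is that a covariate may change the shape of the response distribution. The location–scale model, in which the shape stays fixed, is a narrow special case. He (1997) imposes it to prevent quantile crossing, and Koenker and Xiao (2002) test it against the general model. The general model is far larger, as the parametrization of Yang and Tokdar (2017) shows.

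In this paper, we ask how much of this freedom survives two routine features of imaging data. Images are recorded with noise, and they are often analyzed after a linear transform. Zhang et al. (2020) include Gaussian noise in their first simulation, and their discussion suggests working in the frequency domain or with directional quantiles. We show that, under the conditions below, either feature leaves only location–scale models.

Three lines of earlier work are close to this question. First, Hausman et al. (2021) show that noise in the response biases quantile regression for a *latent* linear quantile model. We assume nothing about the latent signal, and ask whether the *observed* response can follow a linear quantile model at all. Second, a linear path of quantile functions is a Wasserstein geodesic. Delon and Desolneux (2020) show by example that such a path can leave the class of Gaussian mixtures. Our result implies that, on the line, it always does unless the endpoints differ only by location and scale. Third, Kong and Mizera (2012) use quantiles of all projections of a vector response. Families that are linear in every projection are sliced Wasserstein geodesics, and Hopper (2024) constructs nontrivial ones. We give conditions that exclude them.

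Our contributions are as follows.

- We prove that, for a covariate ranging over an interval, the radius of analyticity of the conditional densities limits the change of shape in a linear quantile model (Theorem 3.1).
- We prove a countability theorem for laws with entire densities (Theorem 3.2). It covers Gaussian and Rician noise and every finite basis expansion in the covariates.
- We characterize, in two classes of image laws, those that satisfy the model for every linear functional (Theorems 4.1 and 4.2).
- We show by construction that the main hypotheses cannot be dropped (Section 5).

That real-analytic transport develops complex singularities is familiar from the Burgers equation (Bessis and Fournier, 1984). Here only the densities are assumed analytic, and the transport map may continue to an infinitely-valued function. We handle this with the theory of Gauss maps of minimal surfaces (Osserman, 1960; Fujimoto, 1990; Ru, 1991).

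Section 2 sets out the models. Sections 3 and 4 treat one location and the whole image. Section 5 gives counterexamples, and Section 6 discusses limitations. Proofs of the theorems and corollaries are in the Appendix.

## 2 Spatial Quantile Regression and Noise Models

Let $\{Y(s):s\in\mathcal S\}$ be the image and $x\in\mathcal X\subset\mathbb R^p$ the covariate vector. Throughout, the first coordinate of $x$ is 1 and $\mathcal X$ spans $\mathbb R^p$. The SQR model states that
$$
Q_{Y(s)}(\tau\mid x)=x^T\beta_\tau(s),\qquad x\in\mathcal X,\quad 0<\tau<1. \tag{2.1}
$$
A scalar response is *quantile-linear on $\mathcal T\subset(0,1)$* if its conditional $\tau$-quantile is linear in $x$ for every $\tau\in\mathcal T$. We omit $\mathcal T$ when it is $(0,1)$.

In the copula model of Zhang et al. (2020), the conditional copula of the image is a Student-t copula with $\varrho<\infty$ degrees of freedom. The correlation parameter between $s$ and $s'$ is
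$$
M\big(e^{\alpha^Tx}\|s-s'\|\big),\qquad M(h)=\frac{2^{1-\nu}}{\Gamma(\nu)}h^\nu K_\nu(h), \tag{2.2}
$$
where $\varrho,\nu>0$ are fixed.

Two laws have the same *type* if their quantile functions satisfy $Q_2=a+bQ_1$ with $b>0$. A quantile-linear response follows a *location–scale model* if all its conditional laws have the same type. Equivalently,
$$
\beta_\tau=a+c\,q(\tau) \tag{2.3}
$$
for vectors $a,c\in\mathbb R^p$ and a single function $q$. An image is *homothetic* if, given $x$, it has the finite-dimensional laws of
$$
x^Ta(s)+(x^Tc)\,\xi(s), \tag{2.4}
$$
where $x^Tc>0$ on $\mathcal X$ and the law of the field $\xi$ is free of $x$. Every finite linear combination of the values of a homothetic image is quantile-linear.

We call a law *entire* if it is concentrated on an open interval, possibly $\mathbb R$, on which its density is positive and is the restriction of an entire function. Its quantile function $Q$ is then real-analytic, and $F(Q(\tau))=\tau$ for an entire function $F$. In each of the following examples, the signal $Y^*$ is arbitrary and is independent of the noise $\varepsilon$.

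1. *Gaussian noise.* The law of $Y^*+\varepsilon$ is entire if $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$. Indeed, the normal density is bounded on every horizontal strip. This includes all finite mixtures of nondegenerate normal laws.
2. *Stable noise.* The same holds for symmetric stable noise of index $\gamma\in(1,2)$. The Fourier inversion integral then converges at every complex argument.
3. *Rician noise.* Magnitude MRI records $|Y^*+\varepsilon|$, with $Y^*\in\mathbb R^2$ and isotropic Gaussian $\varepsilon$ (Gudbjartsson and Patz, 1995). Its density on $(0,\infty)$ is $y\int_0^{2\pi}\rho(y\cos\theta,y\sin\theta)\,d\theta$, where the density $\rho$ of $Y^*+\varepsilon$ is entire on $\mathbb C^2$.

These examples are applied conditionally on $x$. Both the signal law and the noise level may depend on $x$ in any way.

## 3 Rigidity at One Location

### 3.1 A bound on the change of shape

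Fix a location and let the covariate move along a segment indexed by $t\in[0,1]$. Write $F_t$ and $Q_t$ for the conditional distribution and quantile functions. The ratio $Q_1'/Q_0'$ is the slope of the Q–Q plot between the endpoints. It is constant exactly when they have the same type.

**Theorem 3.1.** *Suppose that $Q_t=(1-t)Q_0+tQ_1$ near a level $\tau_0$, for all $t\in[0,1]$. Suppose that each $F_t$ agrees near $Q_t(\tau_0)$ with a function holomorphic in the disc of radius $R$ about that point, and that $F_t'(Q_t(\tau_0))>0$. Then, at $\tau_0$,*
$$
\left|\frac{d}{d\tau}\log\frac{Q_1'}{Q_0'}\right|\le\frac4R\left(\sqrt{Q_0'}+\sqrt{Q_1'}\right)^2. \tag{3.1}
$$

**Remark 3.1.** Suppose that the additive noise has a positive density that is holomorphic in $|\operatorname{Im}y|<R$ and bounded on narrower strips. Then a quantile-linear response satisfies (3.1) at every level, whatever the signal. The right side is at most $16Q_{1/2}'/R$, so
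$$
\left|\log\frac{Q_1'}{Q_0'}(\tau)-\log\frac{Q_1'}{Q_0'}(\tau')\right|\le\frac{16}{R}\,\big|Q_{1/2}(\tau)-Q_{1/2}(\tau')\big|.
$$
Logistic noise of scale $b$ has $R=\pi b$. For Gaussian noise we may let $R\to\infty$, and the Q–Q plot must be a straight line.

**Remark 3.2.** The order $1/R$ is optimal. Let $V$ be uniform on $[-1,1]$, and consider $V+(t-\frac12)\delta V^2$ with $0<\delta<1$. At $\tau_0=1/2$ the hypotheses hold with $R=1/(2\delta)$. The two sides of (3.1) equal $4\delta$ and $64\delta$.

### 3.2 Entire laws

For entire laws, neither a segment of covariate values nor any regularity in the covariate is needed.

**Theorem 3.2.** *A finite-dimensional vector space of functions on $(0,1)$ contains the quantile functions of at most countably many types of entire laws.*

For regression at a fixed location, we use the following assumptions.

- **A1.** The conditional law of the response is entire for every $x\in\mathcal X$.
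- **A2.** The response is quantile-linear on a set $\mathcal T$ with an accumulation point in $(0,1)$.

**Corollary 3.1.** *Under A1 and A2, the response is quantile-linear at all levels. Moreover:*

*(a) If $\mathcal X$ is connected, then (2.3) holds.*

*(b) Let $e_k$ be the $k$th coordinate vector. Suppose that, for every $x\in\mathcal X$, uncountably many $t$ satisfy $x+te_k\in\mathcal X$. Then either $\beta_{\tau k}$ is constant in $\tau$, or (2.3) holds for the whole vector $\beta_\tau$.*

**Remark 3.3.** Part (a) allows $x$ to consist of polynomials, splines or other continuous functions of continuous covariates. Adding finitely many basis functions therefore cannot restore any change of shape. Part (b) allows discrete covariates. For example, if the effect of age varies with $\tau$, then the effect of gender must be an affine function of the effect of age as $\tau$ varies.

For mixtures of bounded order, finitely many covariate values and quantile levels suffice.

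**Corollary 3.2.** *For each $k$ there is an integer $J$ with the following property. Let $x=(1,t)^T$, where $t$ takes at least $J$ values. Suppose that each conditional law is a mixture of at most $k$ nondegenerate normal laws, and that the response is quantile-linear on a set of at least $J$ levels. Then all the conditional laws have the same type.*

## 4 Rigidity in a Transformed Space

Corollary 3.1 allows the scale function to differ between locations and does not restrict the copula. Both freedoms disappear when the model must also hold after a linear transform. In this section $\mathcal X$ is convex, and $Y=(Y(s_1),\ldots,Y(s_m))^T$ with $m\ge2$.

### 4.1 Noisy images with an arbitrary copula

- **A3.** Given $x$, we have $Y=Y^*+\varepsilon$, where $Y^*$ has finite second moments and $\varepsilon$ is an independent Gaussian vector with nonsingular covariance.

**Theorem 4.1.** *Under A3, $u^TY$ is quantile-linear for every $u\in\mathbb R^m$ if and only if $Y$ is homothetic. If each conditional law has a finite moment generating function near the origin, it suffices to consider $u$ in any nonempty open set.*

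**Remark 4.1.** The open set may consist of weights close to one smoothing kernel. The conclusion implies that the copula is free of $x$.

### 4.2 Noise-free images

- **A4.** Model (2.1) holds, and $\tau\mapsto x^T\beta_\tau(s)$ is continuous, strictly increasing and integrable for every $x$ and $s$.

**Theorem 4.2.** *Assume A4.*

*(a) Suppose that the copula of $Y$ is free of $x$ and has a positive density. If $u^TY$ is quantile-linear for one vector $u$ with no zero entry, then $Y$ is homothetic.*

*(b) Suppose that the image has the Student-t copula (2.2), and that $\mathcal S\subset\mathbb R^d$ has nonempty interior. Then the following are equivalent:*

- *all averages $(1-\epsilon)Y(s')+\epsilon Y(s)$, with $s,s'\in\mathcal S$ and $0\le\epsilon\le1$, are quantile-linear;*
- *$\alpha^Tx$ is constant on $\mathcal X$ and the image is homothetic.*

**Remark 4.2.** In part (a), one Fourier coefficient is enough, namely the average over the image. Part (b) shows that linear interpolation between locations already takes an image outside the model, unless the image is homothetic. The proof uses two known facts about expected shortfall: its derivative formula (Tasche, 2002), and the link between additivity and comonotonicity (Cheung, 2010). We derive the forms needed.

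## 5 Counterexamples

The noise law in Section 3.2 matters. A characteristic function that decays only exponentially can leave room for a change of shape.

**Theorem 5.1.** *Let the noise $\varepsilon$ have a characteristic function $\phi$ with no zeros. Suppose that $\psi(\xi)=\xi/\phi(\xi)$ is continuously differentiable, that $\psi'$ is locally absolutely continuous, and that*
$$
\int\big(|\psi|+|\psi'|+|\psi''|\big)e^{-R|\xi|}\,d\xi<\infty
$$
*for some $R>0$. Then there are signals $Y_t^*$, independent of $\varepsilon$ and indexed by $t$ in an interval, such that $Y_t^*+\varepsilon$ has quantile function $Q_0+te^{-Q_0^2}$. No two of these laws have the same type.*

**Remark 5.1.** The theorem applies to Laplace noise, where $\psi=\xi(1+\xi^2)$, and to logistic noise, where $\psi=\sinh(\pi\xi)/\pi$. It also applies to symmetric stable noise of index $\gamma\le1$, where $\psi=\xi e^{|\xi|^\gamma}$. Together with Corollary 3.1(a), this gives an exact threshold: symmetric stable noise forces the location–scale form over connected covariate sets if and only if its index exceeds 1.

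**Example 5.1 ("countably many" cannot be replaced by "finitely many").** Let $\theta=\arccos(1-2\tau)$, and put $Q(\tau\mid j)=\theta^2+4\pi j\theta$ for $j=0,1,2,\ldots$. This model is linear in $j$, and all its types are distinct. On its support, the $j$th distribution function equals the entire function
$$
\tfrac12\Big\{1-\cos\sqrt{y+4\pi^2j^2}\Big\}.
$$

**Example 5.2 (Section 4 needs an assumption on the noise or the copula).** Let $V$ be uniform on $[-1,1]$ and $0\le t\le1$. The law of $V+tV^3$ is symmetric and unimodal. By Khinchin's theorem it is the law of $R_tV$ for some bounded $R_t\ge0$ independent of $V$. Let $Y=R_t\Theta$, with $\Theta$ independent of $R_t$ and uniform on the unit sphere of $\mathbb R^3$. Every unit projection of $\Theta$ has the law of $V$. Hence
$$
Q_{u^TY}(\tau\mid t)=\|u\|\{(2\tau-1)+t(2\tau-1)^3\}.
$$
All projections are quantile-linear, but $Y$ is not homothetic. See Hopper (2024) for related constructions with spheres.

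**Example 5.3 (Theorem 4.2(a) needs finite means).** Let the $Y(s_j)$ be independent centered Cauchy variables with scales $x^Tc_j>0$. Then $u^TY$ is Cauchy with scale $\sum_j|u_j|x^Tc_j$. It is quantile-linear even when the vectors $c_j$ are not proportional.

## 6 Discussions

For a response with Gaussian noise and covariates in a connected set, a correctly specified SQR model is a location–scale model at every location. Population coefficient curves that violate (2.3) must then be read as linear approximations, in the sense of Angrist et al. (2006). A model for genuine changes of shape should be placed on the latent signal, as in Hausman et al. (2021), or should have infinite rank in $(\tau,x)$.

Two issues remain. First, our results concern exact specification and give no lower bound on the size of the misspecification, which can be very small. For example, the quantiles of $\frac12N(0,1)+\frac12N(t,1)$ are linear in $t$ up to $O(e^{-ct^2})$ as $t\to\infty$, uniformly on compact sets of levels that avoid $1/2$. Second, the integer $J$ in Corollary 3.2 is not explicit. We do not know whether three collinear covariate values suffice for all laws with a Gaussian component. Example 5.1 shows that a proof would need more than A1.

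## Appendix

### A.1 The curve of common quantile levels

Let $F_1,\ldots,F_K$ be holomorphic on discs $D_1,\ldots,D_K$, each of which may be $\mathbb C$. Suppose that they extend distribution functions with quantile functions $Q_k$ near the points $y_k^0=Q_k(\tau_0)$, and that $F_k'(y_k^0)>0$. The analytic set
$$
\{y\in D_1\times\cdots\times D_K:\ F_1(y_1)=\cdots=F_K(y_K)\}
$$
is a smooth curve near $y^0$, parametrized by the common value.

Take its irreducible component through $y^0$. The normalization theorem for analytic curves (Chirka, 1989) gives a connected Riemann surface $\mathcal R$ and a holomorphic map
$$
y:\mathcal R\to D_1\times\cdots\times D_K
$$
onto this component. The map is proper, and it is injective outside a discrete set.

Put $w=F_1(y_1)$, and let $p_0$ be the point over $y^0$. Then $w$ is a local coordinate at $p_0$. Near $p_0$ we have $y_k=Q_k(w)$ for real $w$.

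**Lemma A.1.** *Let $\mathcal C\subset\mathbb R^K$ be uncountable, with only countably many points in each proper linear subspace. Suppose that for each $c\in\mathcal C$ there is a function $F_c$, holomorphic near the range of $c^Ty$, such that $w=F_c(c^Ty)$ on $\mathcal R$. Then $y$ is an immersion. Moreover, the differential $c^Tdy$ has no zeros on $\mathcal R$ for all but countably many $c\in\mathcal C$.*

*Proof.* The zero set $Z$ of $dw$ is discrete, hence countable. Since $dw=F_c'(c^Ty)\,c^Tdy$, no $c^Tdy$ vanishes outside $Z$.

At $p\in Z$, write
$$
y=y(p)+v_p\zeta^{e_p}+O(\zeta^{e_p+1}),\qquad v_p\in\mathbb C^K\setminus\{0\},
$$
in a local coordinate $\zeta$. The real vectors $c$ with $c^Tv_p=0$ form a proper subspace. Remove these vectors from $\mathcal C$ for every $p\in Z$. This removes a countable set, so the remainder $\mathcal C_1$ spans $\mathbb R^K$. For $c\in\mathcal C_1$, the function $c^Ty-c^Ty(p)$ vanishes at $p$ to order exactly $e_p$. It remains to prove that $e_p=1$.

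Fix $p\in Z$ and put $e=e_p$. Choose $\zeta$ so that $w-w(p)=\zeta^N$. For $c\in\mathcal C_1$, the function $F_c$ has local degree $N/e$ at $c^Ty(p)$. Thus
$$
F_c(z)-w(p)=\varphi_c(z)^{N/e}
$$
near that point, with $\varphi_c$ locally invertible. Consequently $\varphi_c(c^Ty)$ is a root of unity times $\zeta^e$, and $c^Ty$ is a function of $\zeta^e$.

Since $\mathcal C_1$ spans $\mathbb R^K$, the whole map $y$ is a function of $\zeta^e$ near $p$. It is injective outside a discrete set, so $e=1$. ∎

### A.2 Proof of Theorem 3.1

Apply the construction to $F_0$ and $F_1$ on their discs of radius $R$, and write $y=(a,b)$. By convexity, $(1-t)a+tb$ lies in the disc of radius $R$ about $Q_t(\tau_0)$. The identity
$$
F_t\big((1-t)a+tb\big)=w
$$
holds for real $w$ near $\tau_0$, and therefore on $\mathcal R$. Lemma A.1 applies with $\mathcal C=\{(1-t,t):0\le t\le1\}$.

Let $g=db/da$, a meromorphic function. If $g$ is constant, the left side of (3.1) is zero. Otherwise its image is open in the Riemann sphere. By Lemma A.1, the image contains only countably many points of the arc $[-\infty,0]$. Being open, it contains none.

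Hence $da$ has no zeros, and $g$ has a holomorphic square root $h$ with $\operatorname{Re}h>0$. The form
$$
\omega=(1+h)^2\,da
$$
has no zeros, and
$$
|\omega|\ge(1+|h|^2)\,|da|=|da|+|db|. \tag{A.1}
$$

We now follow the flat-metric argument of Osserman (1960). By (A.1), the image under $(a,b)$ of a path from $p_0$ of $|\omega|$-length at most $r<R$ stays in a compact subset of the bidisc. By properness, the path stays in a compact subset of $\mathcal R$. The local inverse of $\zeta=\int_{p_0}\omega$ therefore continues along every radius of $\{|\zeta|<R\}$. It defines a holomorphic map from that disc to $\mathcal R$.

On this disc, $h$ has positive real part and $h(0)>0$. The Schwarz–Pick lemma gives $|h'(0)|\le2h(0)/R$, so
$$
\left|\frac{d\log g}{d\zeta}\right|\le\frac4R\quad\text{at }p_0.
$$
For real $w=\tau$ near $\tau_0$, we have $g=Q_1'/Q_0'$ and $d\zeta=(\sqrt{Q_0'}+\sqrt{Q_1'})^2\,d\tau$. This proves (3.1). ∎

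### A.3 Proof of Theorem 3.2

For a conformal minimal immersion $X$ of a Riemann surface into $\mathbb R^n$, the generalized Gauss map is $[\partial X_1:\cdots:\partial X_n]\in\mathbb P^{n-1}(\mathbb C)$. Hyperplanes are in general position if any $n$ of their defining linear forms are independent. We use the following result, which extends Fujimoto (1990).

**Theorem (Ru, 1991).** *The generalized Gauss map of a complete, nonflat minimal surface immersed in $\mathbb R^n$ omits at most $n(n+1)/2$ hyperplanes in general position.*

Suppose that Theorem 3.2 fails. Choose one quantile function from each of uncountably many types, and subtract its median. We obtain uncountably many pairwise nonproportional quantile functions of entire laws in a finite-dimensional space.

Among the subspaces that contain uncountably many of them, choose one of least dimension $K$, and discard the functions outside it. Then $K\ge2$. Choose a basis $Q_1,\ldots,Q_K$ from the remaining functions, and let $\mathcal C\subset\mathbb R^K$ be the set of their coefficient vectors. By minimality, each proper subspace of $\mathbb R^K$ contains only countably many points of $\mathcal C$.

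Construct $\mathcal R$ with $D_k=\mathbb C$ and $\tau_0=1/2$. For $c\in\mathcal C$, let $F_c$ be the entire function that inverts $\sum_kc_kQ_k$. The identity $F_c(c^Ty)=w$ holds for real $w$ near $1/2$, and therefore on $\mathcal R$. By Lemma A.1, $y$ is an immersion, and $c^Tdy$ has no zeros for uncountably many $c\in\mathcal C$.

A holomorphic immersion is conformal and harmonic. Thus $X=(\operatorname{Re}y,\operatorname{Im}y)$ is a minimal immersion into $\mathbb R^{2K}$. It is complete because $y$ is proper. It is not flat, since otherwise $y(\mathcal R)$ would lie in a complex line through $y^0=0$. That is impossible because the analytic functions $Q_1,\ldots,Q_K$ are linearly independent near $1/2$.

The Gauss map of $X$ is $[dy:-i\,dy]$. After a linear change of coordinates $(\xi,\eta)\in\mathbb C^K\times\mathbb C^K$, it is $[dy:0]$.

Put $L=K(2K+1)+1$. Choose $c_1,\ldots,c_L\in\mathcal C$ such that no $c_j^Tdy$ vanishes anywhere and any $K$ of the $c_j$ are independent. This can be done inductively, since each step excludes only finitely many proper subspaces. For arbitrary $g_j\in\mathbb C^K$, the Gauss map omits the hyperplanes
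$$
c_j^T\xi+g_j^T\eta=0,\qquad j=1,\ldots,L.
$$

Any $2K$ of the $c_j$ form a $2K\times K$ matrix of rank $K$, which can be completed to an invertible matrix. The determinant of the corresponding $2K$ linear forms is therefore a nonzero polynomial in the $g_j$. For generic $g_j$, all these determinants are nonzero. We have found $L$ omitted hyperplanes in general position, contradicting Ru's theorem with $n=2K$. ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

*Corollary 3.1.* Choose a basis $x^1,\ldots,x^p$ of $\mathbb R^p$ from $\mathcal X$. Define $\beta_\tau$ on $(0,1)$ by $(x^j)^T\beta_\tau=Q(\tau\mid x^j)$. For each $x$, the real-analytic functions $Q(\tau\mid x)$ and $x^T\beta_\tau$ agree on $\mathcal T$, and hence everywhere. By Theorem 3.2, only countably many types occur.

For (a), consider
$$
x\longmapsto\frac{Q(\cdot\mid x)-Q(1/2\mid x)}{Q(3/4\mid x)-Q(1/2\mid x)}.
$$
This is a continuous map into a finite-dimensional space. Its image is connected and countable, so it is a single function $q$. Solving for $\beta_\tau$ at $x^1,\ldots,x^p$ gives (2.3).

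For (b), fix $x$ and write $b(\tau)=\beta_{\tau k}$. Two distinct members of the uncountable family $Q(\cdot\mid x)+tb$ have the same type. Hence $Q'(\cdot\mid x)$ and $b'$ are linearly dependent. If $b$ is not constant, every $Q(\cdot\mid x)$ is therefore an affine function of $b$, and (2.3) follows. ∎

*Corollary 3.2.* The expansion of the real field by total Pfaffian functions, which include the normal distribution function, is o-minimal (Wilkie, 1999). Thus a definable subset of $\mathbb R$ is finite or contains an interval. Moreover, the finite members of a definable family have bounded cardinality (van den Dries, 1998, Chapter 3).

Let $Q_\theta$ be the quantile function of the $k$-component mixture with parameter $\theta$. The map $(\theta,\tau)\mapsto Q_\theta(\tau)$ is definable. Consider the equation
$$
Q_\theta(\tau)=(1-t)Q_{\theta_0}(\tau)+tQ_{\theta_1}(\tau). \tag{A.2}
$$
By analyticity and uniform finiteness, it holds either at every level or at no more than $J_1(k)$ levels.

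Suppose that $\theta_0$ and $\theta_1$ have different types. Then the right sides of (A.2) for distinct $t$ are not affinely related. By Theorem 3.2, the set of $t$ for which some $\theta$ satisfies (A.2) at every level is countable. This set is definable, uniformly in $(\theta_0,\theta_1)$, so it has at most $J_2(k)$ elements.

Take $J>\max(J_1,J_2)$. Apply the two statements to any two covariate values, rescaled to 0 and 1. Their conditional laws must have the same type. ∎

### A.5 Proof of Theorem 4.1

Sufficiency is immediate from (2.4). For necessity, let $\mu(x)$ and $\Sigma(x)$ be the conditional mean and covariance of $Y$. Put $P_x(u)=u^T\Sigma(x)u$, a positive definite quadratic form.

For $u\ne0$, the conditional laws of $u^TY$ are entire. If $u^TY$ is quantile-linear, Corollary 3.1(a) gives
$$
Q_{u^TY}(\tau\mid x)=u^T\mu(x)+\sqrt{P_x(u)}\,q_u(\tau), \tag{A.3}
$$
where $q_u$ is a standardized quantile function. Integrating over $\tau$ shows that $u^T\mu(x)$ is linear in $x$. Subtracting (A.3) at two levels shows that $\sqrt{P_x(u)}$ is linear in $x$.

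Let $\bar x$ be the midpoint of $x_0,x_1\in\mathcal X$. Then $2\sqrt{P_{\bar x}}=\sqrt{P_{x_0}}+\sqrt{P_{x_1}}$ on an open set of $u$. Squaring twice gives the polynomial identity
$$
(4P_{\bar x}-P_{x_0}-P_{x_1})^2=4P_{x_0}P_{x_1}.
$$
A positive definite form in at least two variables is irreducible over $\mathbb R$. Unique factorization therefore shows that $P_{x_1}$ is a multiple of $P_{x_0}$. Hence $\Sigma(x)=\sigma(x)^2\Sigma(x_0)$, with $\sigma$ positive and linear in $x$. The mean $\mu$ is also linear.

By (A.3), the law of $u^T\{Y-\mu(x)\}/\sigma(x)$ is free of $x$. If this holds for all $u$, the Cramér–Wold theorem gives (2.4). If it holds on an open set of $u$, then it holds on an open cone. For any two values of $x$, the moment generating functions of $\{Y-\mu(x)\}/\sigma(x)$ agree on the part of this cone near the origin. By analyticity they agree near the origin, and (2.4) again follows. ∎

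### A.6 Proof of Theorem 4.2

For an integrable variable $\xi$ with a continuous distribution function, put $E_\tau(\xi)=\int_\tau^1Q_\xi$. For every event $A$ of probability $1-\tau$,
$$
\mathbb E(\xi1_A)\le E_\tau(\xi), \tag{A.4}
$$
with equality only if $A=\{\xi>Q_\xi(\tau)\}$ almost surely. This follows by taking expectations in $(\xi-Q_\xi(\tau))1_A\le(\xi-Q_\xi(\tau))_+$.

*(a).* Let $U$ have the common copula. Realize all the conditional laws together by
$$
Y_x(s_j)=x^T\beta_{U_j}(s_j),\qquad \xi_x=u^TY_x.
$$
By A4 and the positive copula density, $\xi_x$ has a continuous distribution function $G_x$ that is strictly increasing on the range of $\xi_x$.

Let $\bar x$ be the midpoint of $x_0$ and $x_1$. Then $2\xi_{\bar x}=\xi_{x_0}+\xi_{x_1}$. With $A=\{G_{\bar x}(\xi_{\bar x})>\tau\}$,
$$
2E_\tau(\xi_{\bar x})=\mathbb E(\xi_{x_0}1_A)+\mathbb E(\xi_{x_1}1_A)\le E_\tau(\xi_{x_0})+E_\tau(\xi_{x_1}).
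$$
Quantile-linearity makes the two ends equal. The equality case of (A.4), applied at all rational $\tau$, gives $G_{x_0}(\xi_{x_0})=G_{x_1}(\xi_{x_1})$ almost surely.

Write $Y_{x_1}(s_j)=T_j(Y_{x_0}(s_j))$, with $T_j$ continuous and increasing, and put $\Psi=G_{x_1}^{-1}\circ G_{x_0}$. By continuity and positivity of the copula density,
$$
\sum_ju_jT_j(y_j)=\Psi\Big(\sum_ju_jy_j\Big)
$$
throughout a product of open intervals. Differentiating in the sense of distributions gives $T_1'(y_1)=\cdots=T_m'(y_m)$. The variables are separate, so these derivatives equal one constant.

Thus $Y_x=a(x)+\sigma(x)Y_{x_0}$ for a vector $a(x)$ and a scalar $\sigma(x)>0$. Evaluating (2.1) at two levels shows that $a$ and $\sigma$ are linear in $x$.

*(b).* Sufficiency follows from (2.4). For necessity, fix an interior point $s$ and another point $s'$. By rescaling, $Y(s')+\epsilon Y(s)$ is quantile-linear for every $\epsilon\ge0$. Given $x$, let $A_\epsilon$ be the event that it exceeds its median. By (A.4),
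$$
\mathbb E\{Y(s)1_{A_0}\}\le\frac{E_{1/2}(Y(s')+\epsilon Y(s))-E_{1/2}(Y(s'))}{\epsilon}\le\mathbb E\{Y(s)1_{A_\epsilon}\}.
$$
The median of $Y(s')$ is unique and is not an atom, so $1_{A_\epsilon}\to1_{A_0}$ almost surely as $\epsilon\downarrow0$. The middle term is linear in $x$. By dominated convergence, so is $\mathbb E\{Y(s)1_{A_0}\mid x\}$. Hence $\mathbb E\{Y(s)(1_{A_0}-\frac12)\mid x\}$ is linear in $x$ as well.

Let $t_\varrho$ be the Student-t distribution function. Write $Y(s)=H_x(T)$, where $T\sim t_\varrho$ and $H_x$ is strictly increasing. Let $r$ be the correlation parameter in (2.2). The conditional law of a bivariate Student-t vector gives
$$
\mathbb P(A_0\mid T,x)=t_{\varrho+1}\big(\kappa\,v(T)\big),\qquad \kappa=\frac r{\sqrt{1-r^2}},\qquad v(T)=T\sqrt{\frac{\varrho+1}{\varrho+T^2}}.
$$
The last expectation therefore equals
$$
\Psi_x(\kappa)=\mathbb E\Big[H_x(T)\big\{t_{\varrho+1}(\kappa v(T))-\tfrac12\big\}\Big].
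$$
Since $v$ is bounded and $H_x(T)$ is integrable, $\Psi_x$ is real-analytic on $\mathbb R$. Moreover,
$$
\Psi_x(0)=0,\qquad \Psi_x'(0)=t_{\varrho+1}'(0)\operatorname{Cov}\{H_x(T),v(T)\}>0.
$$

Suppose that $\alpha^Tx_0<\alpha^Tx_1$, and let $\bar x$ be the midpoint. Write $\kappa_x(h)$ for the value of $\kappa$ at distance $h$. Varying $s'$ shows that
$$
2\Psi_{\bar x}(\kappa_{\bar x}(h))=\Psi_{x_0}(\kappa_{x_0}(h))+\Psi_{x_1}(\kappa_{x_1}(h)) \tag{A.5}
$$
for all small $h>0$. The Matérn function is real-analytic on $(0,\infty)$ and takes values in $(0,1)$ there. Hence (A.5), as an identity between functions of $h$, holds for all $h>0$.

As $h\to\infty$, we have $M(h)\sim Ch^{\nu-1/2}e^{-h}$ with $C>0$. The term with $x_0$ in (A.5) then decays exponentially more slowly than the other two, a contradiction.

Thus $\alpha^Tx$ is constant and the copula is free of $x$. Part (a), applied to each pair of distinct locations, gives a common scale function and proves (2.4). ∎

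### A.7 Proof of Theorem 5.1

Let $g_0$ be the centered Cauchy density of scale $R+3$. Let $f_0$ be its convolution with the noise law, with distribution function $F_0$ and quantile function $Q_0$. Then $f_0$ is positive on $\mathbb R$, and it is bounded and holomorphic on $|\operatorname{Im}z|\le R+2$.

For small $|t|$ and $|\operatorname{Im}y|\le R+1$, the map $z\mapsto y-te^{-z^2}$ is a contraction of $\{|z-y|\le1\}$. Its fixed point $z_t(y)$ is holomorphic in $y$ and satisfies
$$
|z_t(y)-y|\le C|t|e^{-(\operatorname{Re}y)^2/2}.
$$
On the real line, $z_t$ is the inverse of the increasing map $z\mapsto z+te^{-z^2}$. Thus $F_t=F_0\circ z_t$ is a distribution function with quantile function $Q_0+te^{-Q_0^2}$.

Put $\Delta_t=F_t-F_0$. On $|\operatorname{Im}y|\le R+1$ we have $|\Delta_t(y)|\le C|t|e^{-(\operatorname{Re}y)^2/2}$. Shifting the contour in $\widehat\Delta_t(\xi)=\int e^{i\xi y}\Delta_t(y)\,dy$ gives
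$$
|\widehat\Delta_t^{(j)}(\xi)|\le C|t|e^{-R|\xi|},\qquad j=0,1,2.
$$
The function $-i\psi\widehat\Delta_t$ and its first two derivatives therefore have $L^1$ norms at most $C|t|$. Its inverse Fourier transform $h_t$ is real and satisfies $|h_t(y)|\le C|t|/(1+y^2)$. It has integral zero because $\psi(0)=0$.

For small $|t|$, the function $g_t=g_0+h_t$ is consequently a probability density. Finally,
$$
\widehat g_t\,\phi=\widehat f_0-i\xi\widehat\Delta_t=\widehat{F_t'}.
$$
A signal with density $g_t$ thus yields the distribution function $F_t$ after the noise is added. The types are distinct because $1$, $y$ and $e^{-y^2}$ are linearly independent. ∎
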